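# Exact Test Error of Fully Trained Single-Layer Attention for Sparse-Token Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an attention layer learn to detect a weak token once all of its weights are trained to optimality? We answer this question in the sparse-token model of Barnfield, Cui and Lu, where a positive sequence of length $L$ contains one token with signal strength $\theta=\sqrt{2r\log L}$, $r>1$. A perfect attention classifier exists in this regime. We characterize the global minimizer of the non-convex ridge-logistic risk when the sample size $n$ is proportional to the dimension $d$ and $L\to\infty$. Its test error stays positive for every ratio $n/d$ and every ridge strength. With at most $(1-1/r)d$ positive samples, it misses exactly one half of the positive test sequences. Beyond this plateau we obtain the learning curve in closed form up to an explicit sample size, and within a logarithmic factor afterwards.

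The trained weights determine the signal direction, but the query has cosine only $1/\sqrt r$ with it. At this alignment the informative token barely outscores the noise. Rotating the query towards the readout by any small fixed angle removes the error.

## Introduction

Attention can isolate a few relevant tokens in a long sequence. Barnfield, Cui and Lu (2025) quantified this ability in a model where positive sequences hide a weak signal in a few tokens and negative sequences are pure noise. With suitable weights, one softmax layer classifies perfectly when the signal strength exceeds $\sqrt{2\log L}$ by a constant factor. Linear classifiers need strength of order $\sqrt L$.

Whether training produces such weights is a separate question. The same work poses the empirical risk minimization over query, readout and bias, which is not convex. It then analyzes, at finite $L$, a procedure that freezes the query after two gradient steps. The minimizer itself, and learning at signal strength $\sqrt{\log L}$, are not covered by that analysis.

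We treat both together. The **main contributions** are the following.

- We determine the geometry of the global minimizer, with no restriction on the norm of the query. The query and readout become orthogonal, their span contains the signal, and the query has cosine $\sqrt{2\log L}/\theta$ with the signal at every ratio $n/d$.
- We compute its test error exactly on an explicit range of sample sizes, which includes every dataset with at most $d$ positive samples. The false-negative rate starts with a plateau at $1/2$. Outside this range we give two-sided bounds, and the error is still positive.
- We show that the minimizer sits at a phase transition. A small rotation of the query gives zero error, while testing at length $L^{\gamma}$, $\gamma>1$, makes the classifier miss almost every positive.

### Related works

**Sparse token tasks —** Oymak et al. (2023), Marion et al. (2025) and Duranthon et al. (2025) establish advantages of attention when few tokens are informative. Truong (2026) studies query dynamics that recover the signal direction. Tarzanagh et al. (2023) relate attention training to margin maximization, and Magen et al. (2024) prove benign overfitting in a two-token model. The failure found here comes from the extremes of a long sequence of noise tokens.

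**High-dimensional theory of attention —** Sharp asymptotics at fixed sequence length have been derived by replica and message-passing methods (Cui et al., 2024; Boncoraglio et al., 2025; Duranthon et al., 2025). Yang, Srebro and Li (2026) determine the worst-case sample complexity of hard-attention transformers. We are not aware of an earlier exact test error for the global minimizer in the long-sequence, weak-signal regime.

**Tools —** Softmax over noise is Derrida's (1981) random energy model. Its competition with one distinguished token also governs retrieval in dense associative memories (Lucibello and Mézard, 2024). Our uniform estimate is an anisotropic relative of a bound of Montanari and Zhou (2022), and uses a symmetrization of Schechtman (2006). We combine a second moment with concentration, as in Frieze (1990). The last step leads to a variant of the negative perceptron (Franz and Parisi, 2016), for which we adapt the convex relaxation of Montanari, Zhong and Zhou (2021). The plateau is a form of data piling (Ahn and Marron, 2010) in the attention scores.

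## 1 Problem setup

### 1.1 Sparse token classification

The data are $n$ pairs $(X_i,y_i)$, independent given a unit vector $\xi\in\mathbb R^d$, with $\mathbb P(y_i=1)=\pi\in(0,1)$. The $L$ rows of $X_i\in\mathbb R^{L\times d}$ are its tokens. If $y_i=-1$, they are independent $\mathcal N(0,I_d)$ vectors. If $y_i=1$, one of them, at an unobserved position, is shifted by $\theta\xi$. This is the model of Barnfield et al. with $R=1$. We draw $\xi$ uniformly from the sphere.

For a positive sample, $x_i$ denotes the shifted token, and $\bar x$ is the mean of these tokens. For either label, $Z_i$ is the matrix of pure-noise tokens. We write $\operatorname{avg}_\pm$ for an average over the $n_\pm$ samples of a class.

### 1.2 The attention model and its training

The classifier is
$$\operatorname{sign}\big(\langle w,f_q(X)\rangle+b\big),\qquad f_q(X)=X^\top\operatorname{softmax}(Xq),$$
with the temperature absorbed into $q$. For $\ell(z)=\log(1+e^{-z})$ and $\lambda>0$, the risk of Barnfield et al. is
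$$\hat{\mathcal R}(q,w,b)=\frac1n\sum_{i=1}^n\ell\big(y_i(\langle w,f_q(X_i)\rangle+b)\big)+\frac\lambda2\|w\|^2 .\tag{1}$$
The infimum may be approached only as $\|q\|\to\infty$. A **trained head** is therefore any measurable function $(q,w,b)$ of the training data whose risk is within $(\log L)^{-3/2}$ of the infimum. We write $u=q/\|q\|$ and $v=w/\|w\|$. The test error $\mathcal E_{\sf test}$ is its misclassification probability on a fresh sample.

**Assumption 1 (High dimension, long sequences).** Set $\Omega=\sqrt{2\log L}$ and $\theta=\sqrt r\,\Omega$. The parameters $r>1$, $\alpha>0$, $\pi$ and $\lambda$ are fixed. First $n,d\to\infty$ with $n/d\to\alpha$, and then $L\to\infty$.

"With high probability" (w.h.p.) refers to $d\to\infty$ at each fixed, sufficiently large $L$. The symbols $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds as $L\to\infty$. We abbreviate
$$\alpha_+=\pi\alpha,\quad \alpha_-=(1-\pi)\alpha,\quad m=\frac1{\sqrt r},\quad \Gamma=\sqrt{\theta^2-\Omega^2},\quad \mu=\sqrt{\frac{2\log\Omega}{\alpha_-}} .$$

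## 2 Attention on noise in the limit of long sequences

Let $\Lambda_i(q)=\log\sum_k\exp\langle Z_i^k,q\rangle$, where $Z_i^k$ are the rows of $Z_i$. Let $\Pi q$ be the projection of $q$ onto the ball of radius $\Omega$, and set
$$F(q)=\begin{cases}(\Omega^2+\|q\|^2)/2,&\|q\|\le\Omega,\\ \Omega\|q\|,&\|q\|>\Omega.\end{cases}$$
For a fixed query, the random energy model gives $\Lambda_i\approx F$. Training requires estimates that hold for all queries at once.

**Proposition 1 (Noise tokens).** *Fix a class, with average $\operatorname{avg}$ and ratio $\bar\alpha\in\{\alpha_+,\alpha_-\}$. W.h.p., for all $q$ and all unit vectors $e$:*

*(a) $\operatorname{avg}\max_k\langle e,Z_i^k\rangle^2=O(\Omega^2)$.*

*(b) $\operatorname{avg}|\Lambda_i(q)-F(q)|=O\big((1+\|q\|/\Omega)\log\Omega\big)$.*

*(c) $\operatorname{avg}\big(|\langle e,f_q(Z_i)-\Pi q\rangle|-\Omega^{1/4}\big)_+=o(1)$.*

*(d) If $\|q\|\le\Omega-\Omega^{2/5}$, then $\operatorname{avg}|\langle e,f_q(Z_i)-\Pi q\rangle|=o(1)$.*

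*(e) If $q\ne0$ and $e\perp q$, then $\operatorname{avg}\langle e,f_q(Z_i)\rangle\le\sqrt{2\log\Omega/\bar\alpha}+o(1)$.*

*Parts (b) and (c) also hold for the expectation over a fresh sample.*

The proof is in Appendix A. On pure noise, then, the layer returns approximately its own projected query. A query aligned with $\xi$ makes negative samples resemble positive ones.

To measure this effect, define the **slack**
$$\kappa(q)=\frac{\langle q,\bar x\rangle-F(q)}{\|q\|}.$$
It is the average lead of a signal token over the noise, in units of the standard deviation of a fresh score. Expanding the square gives
$$\|\bar x-\Pi q\|^2=\|\bar x\|^2-\Omega^2-2\|\Pi q\|\,\kappa(q).\tag{2}$$
The left side approximates the squared distance between the two class representations. Slack reduces this distance, so training should retain only enough of it to select the signal tokens in the training set. The next section makes this precise.

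## 3 Precise asymptotic analysis of the global minimizer

Let $h\sim\mathcal N(0,1)$ have distribution function $\Phi$, and put
$$K(a)=\mathbb E(h-a)_+,\qquad V(a)=\operatorname{Var}\min(h,a).$$
The function $K$ decreases from $\infty$ to $K(\infty)=0$, and $V$ increases from $0$ to $1$. Define $a_1,a_2$ by
$$\alpha_+V(a_1)=1-\frac1r,\qquad \alpha_+\Phi(a_2)=1,\tag{3}$$
assigning the value $+\infty$ when there is no real solution. Finally, set
$$\kappa_1=K(a_1),\qquad \kappa_2=K(\min(a_1,a_2))\ge\kappa_1 .$$

### 3.1 Characterization of the weights

Write $o_i=\langle v,f_q(X_i)\rangle$ for the normalized outputs, and $\Delta=\operatorname{avg}_+o_i-\operatorname{avg}_-o_i$ for the gap between the classes.

**Theorem 1 (Weights of the trained head).** *Under Assumption 1, any trained head satisfies, w.h.p., $\|q\|\ge\Omega-\Omega^{2/5}$ and*
$$\langle u,\xi\rangle=m+o(1),\qquad \langle u,v\rangle=o(1),\qquad \big\|\xi-mu-\sqrt{1-m^2}\,v\big\|=o(1).$$
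*Its slack and gap satisfy*
$$\kappa_1-o(1)\le\kappa(q)\le\sqrt{r-1}\,(\Gamma+\mu-\Delta)+o(1)\le\kappa_2+o(1).\tag{4}$$

The gap thus has contributions on three scales. The term $\Gamma\asymp\sqrt{\log L}$ is the separation allowed by (2). The term $\mu\asymp\sqrt{\log\log L}$ comes from selecting a favorable noise token in each negative training sample. The term of order one is the cost of slack, and the slack determines the test error.

### 3.2 Characterization of the test error

**Theorem 2 (Test error).** *Under Assumption 1, any trained head has, w.h.p., training error $o(1)$, false-positive rate $o(1)$, and*
$$\pi\Phi(-\kappa_2)-o(1)\le\mathcal E_{\sf test}\le\pi\Phi(-\kappa_1)+o(1).$$
*In particular, for every $\lambda>0$:*

1. *If $\alpha_+\le1-1/r$, then $\mathcal E_{\sf test}=\pi/2+o(1)$.*
2. *If $\alpha_+\Phi(a_1)\le1$, which includes all $\alpha_+\le1$, then $\mathcal E_{\sf test}=\pi\Phi(-K(a_1))+o(1)$.*
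3. *For every finite $\alpha$, the test error is bounded away from zero.*

Both theorems are proved in Appendix D. On the plateau, the query has enough freedom to place almost all training signal tokens just above the noise. A fresh signal token has the same mean score and unit fluctuations, so it loses half of the time.

For $r=2$, all the following values lie in the exact range.

| $\alpha_+=n_+/d$ | $\le0.5$ | $1$ | $1.47$ | $2.93$ | $4.11$ |
|---|---|---|---|---|---|
| Limiting false-negative rate | $0.500$ | $0.406$ | $0.345$ | $0.243$ | $0.200$ |

As $\alpha\to\infty$, the two bounds of Theorem 2 are asymptotic to $1/\alpha$ and $(1-1/r)(\log\alpha)/\alpha$.

### 3.3 Criticality

**Corollary 1.** *Under Assumption 1, the following hold w.h.p. for any trained head.*

1. *For every sufficiently small fixed $\varepsilon>0$, the head $(q+\varepsilon\|q\|v,\,w,\,b)$ has test error $o(1)$.*
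2. *On test sequences of length $\lfloor L^\gamma\rfloor$, with the same $\theta$, the trained head has error $o(1)$ if $0<\gamma<1$ and $\pi+o(1)$ if $\gamma>1$.*

The first part shows that the data and the architecture suffice for perfect classification at every $\alpha>0$. The error in Theorem 2 is caused by the objective (1).

## Conclusion

At logarithmic signal strength, minimizing the ridge-logistic risk recovers the signal but leaves the query on the boundary of detection. This yields an explicit learning curve that begins at a false-negative rate of one half.

The results concern one signal token, fixed $\lambda$, and a ridge penalty on the readout only. They make no claim that gradient descent reaches the global minimum, and the error terms in the proof decay very slowly in $L$. When $\alpha_+\Phi(a_1)>1$ we have bounds only. The remaining problem there is a non-convex perceptron.

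## A Auxiliary results and proof of Proposition 1

We condition throughout on the labels and signal positions. Constants $c,C>0$ do not depend on $L$ or $d$. A term $o_d(1)$ vanishes in probability as $d\to\infty$ at fixed $L$. We write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$.

### A.1 A uniform bound over projections

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent standard Gaussian $L'\times d$ matrices, with $L'$ fixed and $N/d\to\bar\alpha$. Fix $A_1\ge A_2\ge1$. W.h.p., for all orthonormal pairs $(e_1,e_2)$ and all $\psi$ such that*
$$|\psi(g,z)-\psi(g',z')|\le A_1\|g-g'\|+A_2\|z-z'\|,$$
*we have*
$$\operatorname{avg}\psi(Z_ie_1,Z_ie_2)\le\log\mathbb E\,e^{\psi(g,z)}+\frac{\log A_1}{\bar\alpha}+C\log(A_2\log 3A_1)+C.$$
*Here $g,z$ are independent standard Gaussian vectors, and $C$ depends only on $\bar\alpha$.*

*Proof.* First fix $\psi$. Put $\omega=A_1/A_2$, and give the pairs the metric $\max(\omega\|e_1-e_1'\|,\|e_2-e_2'\|)$.

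*Increments.* Suppose two pairs at distance $\delta$ differ in one vector only. The sum and the difference of the two versions of that vector are orthogonal. Condition on the images under $Z_i$ of the sum and of the unchanged vector. The increment of $\psi$ is then an odd Lipschitz function of the image of the difference. By Gaussian concentration, it is centered and subgaussian with variance proxy $CA_2^2\delta^2$.

For arbitrary pairs at distance $\delta\le1$, choose a unit vector $e$ orthogonal to all four vectors. Let $e_1''$ and $e_2''$ be the normalizations of
$$e_1'-\delta^{-1/2}\langle e_1',e_2\rangle e\qquad\text{and}\qquad e_2+\sqrt\delta\,e .$$
Every pair on the path
$$(e_1,e_2)\to(e_1,e_2'')\to(e_1'',e_2'')\to(e_1'',e_2')\to(e_1',e_2')$$
is orthonormal. Since $|\langle e_1',e_2\rangle|\le\delta/\omega$, each step has length at most $2\sqrt\delta$. The total increment is therefore centered and subgaussian with proxy $CA_2^2\delta$.

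*Chaining.* Take nets at scales $\delta_j=2^{-j}\delta_0$, where $\delta_0=\frac14(A_2\log3A_1)^{-4}$. Their sizes are at most $(C\omega/\delta_j^2)^d$. On the coarsest net, Markov's inequality for $\exp\sum_i\psi$ and a union bound give the claim. Union bounds over successive nets show that the remaining increments of the average sum to at most
$$CA_2\sum_{j\ge0}\sqrt{\delta_j\log(C\omega/\delta_j)}\le C .$$

*Uniformity in $\psi$.* Normalize $\psi(0)=0$. These functions form a compact set for the norm $\sup_x|\psi(x)|/(1+\|x\|^2)$, and $\log\mathbb Ee^\psi$ is continuous on it. The Gaussian operator-norm bound controls $\operatorname{avg}\|Z_ie\|^2$ uniformly over unit $e$, by a constant independent of $d$. Hence finitely many $\psi$ suffice, at an additional error of $1$. ∎

### A.2 Proof of Proposition 1

Each $Z_i$ has $L'\in\{L-1,L\}$ rows. Write $\rho=\|q\|$ and $g=Z_iq/\rho$, with any unit direction if $q=0$, and let $M=\max_kg_k$.

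**(a)** Selecting one row from each of the $N$ samples gives a Gaussian $N\times d$ matrix. Its norm exceeds $\sqrt N+\sqrt d+2\sqrt{N\log L}$ with probability at most $L^{-2N}$. There are at most $L^N$ selections.

**(b)** We first show that the maximum $M_j$ of $j\ge e^{\rho^2/2}/2$ independent standard Gaussians satisfies
$$\mathbb E\,e^{\rho(\rho-M_j)}\le C(1+\rho)^2.\tag{5}$$
For $0\le x\le\rho$,
$$\mathbb P(M_j\le\rho-x)\le e^{-j\bar\Phi(\rho-x)}\le\exp\big(-ce^{\rho x/2}/(1+\rho)\big).$$
Integration bounds the contribution of $M_j\ge0$. The contribution of $M_j<0$ is at most $2^{1-j}e^{3\rho^2/2}\le C$. This proves (5).

Let $\rho\le\Omega$. Directly, $\mathbb Ee^{\Lambda-F}\le1$. For the other tail, form $s\ge Le^{-\rho^2/2}/8$ disjoint blocks of $j=\min(L',\lceil e^{\rho^2/2}\rceil)$ tokens. Keep only the largest term of each block. The inequality between arithmetic and harmonic means gives $\mathbb Ee^{-\Lambda}\le s^{-1}\mathbb Ee^{-\rho M_j}$. By (5), $\mathbb Ee^{F-\Lambda}\le C\Omega^2$.

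Thus $\psi=|\Lambda-F|$ is $\Omega$-Lipschitz and $\mathbb Ee^\psi\le C\Omega^2$. By (5), the same holds for $\psi=\Omega(\Omega-M)_+$. Lemma 1 bounds both averages by $C\log\Omega$, and Jensen's inequality bounds both expectations. The case $\rho>\Omega$ follows from
$$M\le\Lambda(q)/\rho\le\Lambda(\Pi q)/\Omega .$$

**(c)** Let $H\ge0$ be the entropy of the attention weights, $f=f_q(Z_i)$, and $s=\min(1,\Omega/\rho)$. The Gibbs variational principle gives $\langle q',f\rangle+H\le\Lambda(q')$ for every $q'$, with equality at $q$. In particular $s\Lambda(q)\le\langle\Pi q,f\rangle+H$, and so, for $t>0$,
$$t\langle e,f\rangle\le\Lambda(\Pi q+te)-s\Lambda(q).$$
Now $sF(q)=F(\Pi q)$ and $F(\Pi q+te)\le F(\Pi q)+t\langle e,\Pi q\rangle+t^2/2$. Therefore
$$\langle e,f-\Pi q\rangle\le\frac t2+\frac{|(\Lambda-F)(\Pi q+te)|+s|(\Lambda-F)(q)|}{t}.\tag{6}$$
Apply this to $\pm e$ with $t=\Omega^{1/4}$, and use (b).

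**(d)** The von Bahr–Esseen inequality states that $\mathbb E|\sum Y_k|^p\le2\sum\mathbb E|Y_k|^p$ for independent centered variables and $1\le p\le2$. For $\rho\le\Omega$ and $p=\min(2,\Omega/\rho)$, it gives
$$\mathbb E\Big|\frac1{L'}\sum_ke^{\rho g_k-\rho^2/2}-1\Big|^p\le Ce^{-(p-1)(\Omega^2-p\rho^2)/2}\le Ce^{-(\Omega-\rho)^2/4}.$$
Hence $\mathbb P(|\Lambda-F|>\Omega^{-3})\le e^{-\sqrt\Omega}$ when $\rho\le\Omega-\Omega^{2/5}+1$.

Apply Lemma 1 to $\psi=\sqrt\Omega\min(1,\Omega^2|\Lambda-F|)$, for which $\mathbb Ee^\psi\le C$. For every such query, $|\Lambda_i-F|\le\Omega^{-2}$ outside a fraction $C\Omega^{-1/2}\log\Omega$ of the samples. With $t=1/\Omega$, (6) bounds $|\langle e,f-\Pi q\rangle|$ by $3/\Omega$ outside a fraction of the same order. By (c), the exceptional samples contribute $O(\Omega^{-1/4}\log\Omega)+o(1)$.

**(e)** Put $t=\sqrt{2\log\Omega/\bar\alpha}$ and $z=Z_ie$, and let $p_k$ be the attention weights. Define
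$$\psi=\log\sum_kp_ke^{tz_k}\quad(\rho\le4\Omega),\qquad \psi=\log\sum_ke^{4\Omega(g_k-M)+tz_k}\quad(\rho>4\Omega).$$
By Jensen's inequality, $t\langle e,f\rangle\le\psi$ in both cases. The Lipschitz constants are $A_1=8\Omega$ and $A_2=t$.

In the first case $\mathbb Ee^\psi=e^{t^2/2}$. In the second there is an extra factor $\mathbb E\sum_ke^{4\Omega(g_k-M)}$, which we claim is bounded. Given $M=x\in[0,2\Omega]$, the conditional mean of this sum is at most
$$1+\frac{L'\phi(x)}{\Phi(x)(4\Omega-x)}\le1+CL'\bar\Phi(x),$$
and $\mathbb E[L'\bar\Phi(M)]\le1$. The event $M\notin[0,2\Omega]$ contributes at most $L(2^{-L'}+L^{-3})$.

Lemma 1 now gives $t\operatorname{avg}\langle e,f\rangle\le t^2+O(\log\log\Omega)$. Dividing by $t\asymp\sqrt{\log\Omega}$ proves (e). ∎

## B The perceptron problem on the signal tokens

Put $\hat x=\bar x/\|\bar x\|$ and $P_i(e)=\langle e,x_i-\bar x\rangle$. The matrix with rows $x_i-\bar x$ is independent of $\bar x$. Its columns are independent standard Gaussian vectors in $\mathbf 1^\perp\subset\mathbb R^{n_+}$. Standard Gaussian estimates give, w.h.p. and for all unit $e$,
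$$\|\bar x-\theta\xi\|\le C,\qquad \|\bar x\|^2=\theta^2+\alpha_+^{-1}+o_d(1),\qquad \operatorname{avg}_+P_i(e)^2\le C.\tag{7}$$

We use the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015) in the following form. Let $G$ be a standard Gaussian matrix, $\mathbf g,\mathbf h$ independent standard Gaussian vectors, $y$ a fixed vector, and $\mathcal U,\mathcal C$ compact sets. Define
$$D=\min_{z\in\mathcal U}\operatorname{dist}(y+Gz,\mathcal C),\qquad D'=\min_{z\in\mathcal U}\big(\operatorname{dist}(y+\|z\|\mathbf h,\mathcal C)-\langle\mathbf g,z\rangle\big)_+ .$$
Then $\mathbb P(D<t)\le2\mathbb P(D'\le t)$. If both sets are convex, also $\mathbb P(D>t)\le2\mathbb P(D'\ge t)$.

**Lemma 2.**

*(i) If $\kappa<\kappa_1$, there is $\eta>0$ such that, w.h.p., every unit $e$ with $|\langle e,\hat x\rangle-m|\le\eta$ has $P_i(e)<-\kappa$ for at least $\eta n_+$ samples.*

*(ii) If $\kappa>\kappa_2$, there are $U<\infty$ and a unit vector $e_*$, depending only on the signal tokens, such that $\langle e_*,\hat x\rangle=m$ and*
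$$\operatorname{dist}\big(P(e_*),[-\kappa,U]^{n_+}\big)=o_d(1)\sqrt{n_+}.$$

*Neither $\eta$ nor $U$ depends on $L$.*

*Proof.* Write $\nu(a)=\mathbb E(a-h)_+=a+K(a)$. Gaussian integration by parts gives
$$\mathbb E[-h(a-h)_+]=\Phi(a),\qquad V(a)=\Phi(a)-K(a)\nu(a).$$

(i) By (7), it suffices to treat $\langle e,\hat x\rangle=m$, after increasing $\kappa$ slightly and decreasing $\eta$.

If $\kappa_1=0$, then $\kappa<0$. A vector with fewer than $\eta n_+$ violations would satisfy $\operatorname{avg}_+P_i\ge(1-\eta)|\kappa|-C\sqrt\eta>0$. This contradicts $\sum_iP_i=0$.

Otherwise let $a=a_1$ and $T=\sqrt{1-m^2}$. Write $P(e)=mP(\hat x)+Gz$ with $\|z\|=T$. Let $\mathcal C$ consist of the $P\in\mathbf1^\perp$ with $\|P\|\le C\sqrt{n_+}$ and at most $\eta n_+$ entries below $-\kappa$. The vector $H=mP(\hat x)+T\mathbf h$ is standard Gaussian in $\mathbf1^\perp$.

For $P\in\mathcal C$, set $Y_i=(a-H_i)_+\mathbf 1\{P_i\ge-\kappa\}$, with mean $\bar Y$. Then
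$$\|H-P\|\,\|Y-\bar Y\mathbf1\|\ge\langle Y,P-H\rangle\ge\sum_iY_i(-\kappa-H_i).$$
Deleting $\eta n_+$ entries changes the relevant empirical moments by an amount that vanishes with $\eta$. Up to such an amount,
$$\frac{\operatorname{dist}(H,\mathcal C)}{\sqrt{n_+}}\ge\frac{\Phi(a)-\kappa\nu(a)}{\sqrt{V(a)}}>\sqrt{V(a)}=\frac T{\sqrt{\alpha_+}} .$$
For small $\eta$, $D'/\sqrt{n_+}$ is bounded away from zero. Hence $D>0$ w.h.p.

(ii) Write $\kappa=K(a)$ with finite $a<\min(a_1,a_2)$. Let $D_U(\sigma)$ be the $L^2$ distance from $\sigma h$ to the mean-zero random variables with values in $[-\kappa,U]$. The projection shifts and then clips $\sigma h$. By the law of large numbers, $D_U(\sigma)$ is the limit of $\operatorname{dist}(\sigma\mathbf h,\mathcal C)/\sqrt{n_+}$ for $\mathcal C=\mathbf1^\perp\cap[-\kappa,U]^{n_+}$. Also $D_U\to D_\infty$ as $U\to\infty$.

For $U=\infty$ and $\sigma=1$, the projection is $(h-a)_+-\kappa$. Consequently
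$$D_\infty(1)^2=V(a),\qquad (D_\infty^2)'(1)=2\Phi(a).$$
Define
$$T_U=\sqrt{\alpha_+}\,D_U(1),\qquad m_U=\sqrt{1-T_U^2},\qquad \varphi_U(t)=D_U\Big(\sqrt{m_U^2+t^2}\Big)-\frac t{\sqrt{\alpha_+}}.$$
Since $a<a_1$, we have $m_U>m$ for large $U$. The function $\varphi_U$ is convex, because distance to a convex set is convex along a line. It vanishes at $T_U$. Since $a<a_2$,
$$\varphi_\infty'(T_\infty)=\frac{\alpha_+\Phi(a)-1}{\sqrt{\alpha_+}}<0 .$$
For large $U$, then, $\varphi_U$ is negative somewhere to the right of $T_U$. By convexity it is positive on $[0,T_U)$.

Fix a unit vector $e'\perp\hat x$ depending only on $\hat x$. Consider the vectors $m\hat x+\sqrt{m_U^2-m^2}\,e'+z$, with $z\perp\hat x,e'$ and $\|z\|\le t$. By the convex min–max theorem, the smallest normalized distance from their images under $P$ to $\mathcal C$ converges to $(\min_{[0,t]}\varphi_U)_+$.

This limit is zero at $t=T_U$ and positive for $t<T_U$. A minimizer for $t=T_U$ therefore has $\|z\|=T_U+o_d(1)$. Rescaling $z$ to norm $T_U$ gives $e_*$. ∎

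## C An upper bound on the minimal risk

Define the non-increasing function
$$J(\Delta)=\inf_{t\ge0,\ b\in\mathbb R}\Big\{\frac{n_+}n\ell(t\Delta+b)+\frac{n_-}n\ell(-b)+\frac\lambda2t^2\Big\}.$$
By Jensen's inequality, a head with gap $\Delta$ has risk at least $J(\Delta)$.

Suppose $\Delta\asymp\Omega$. Choosing $t\Delta=6\log\Omega$ and $b=-3\log\Omega$ shows that $J(\Delta)=O(\Omega^{-2}\log^2\Omega)$. At the optimum both arguments of $\ell$ must then exceed $\log\Omega$. Hence $t\asymp\Omega^{-1}\log\Omega$ and $|b|=O(\log\Omega)$. Taking the optimum for $\Delta-\varepsilon$ and multiplying $t$ by $1-\varepsilon/\Delta$ gives, for fixed $\varepsilon>0$,
$$J(\Delta-\varepsilon)-J(\Delta)\ge c\,\varepsilon\,\Omega^{-3}\log^2\Omega .\tag{8}$$

**Lemma 3.** *For fixed $\kappa>\kappa_2$ and $\varepsilon>0$, w.h.p.*
$$\inf\hat{\mathcal R}\le J\Big(\Gamma+\mu-\frac{\kappa}{\sqrt{r-1}}-\varepsilon\Big)+\Omega^{-3}.$$

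*Proof.* We construct a family of heads from the signal tokens, then choose one using the independent noise tokens.

**Step 1: the family.** Take $e_*$ from Lemma 2(ii) for some $\kappa_0\in(\kappa_2,\kappa)$. Write $e_*=m\hat x+\sqrt{1-m^2}\,e_0$. Put
$$\delta=1/\log\Omega,\qquad m_L=(\Omega+\kappa)/\|\bar x\|=m+O(1/\Omega).$$
For a unit vector $\zeta\perp\hat x,e_0$, let $e_\zeta=\sqrt{1-\delta^2}\,e_0+\delta\zeta$ and
$$u_\zeta=m_L\hat x+\sqrt{1-m_L^2}\,e_\zeta,\qquad v_\zeta=\sqrt{1-m_L^2}\,\hat x-m_Le_\zeta .$$
These two vectors are orthonormal. They satisfy
$$\langle u_\zeta,\bar x\rangle=\Omega+\kappa,\qquad S_0:=\langle v_\zeta,\bar x\rangle=\Gamma-\frac\kappa{\sqrt{r-1}}+o(1).$$

Call a positive sample *regular* for $\zeta$ if $P_i(e_*)\in[-\kappa_0-\delta,U+\delta]$ and $|P_i(\hat x)|,|P_i(\zeta)|\le\delta^{-2/3}$. We have $u_\zeta=(1+O(\delta))e_*+O(\delta)\hat x+O(\delta)\zeta$, and $v_\zeta$ is a bounded combination of the same vectors. A regular sample therefore satisfies
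$$\langle u_\zeta,x_i\rangle>\Omega,\qquad |P_i(v_\zeta)|\le C\log\Omega .\tag{9}$$

The $P_i(\hat x)$ have a standard Gaussian limiting empirical law. W.h.p. all $\|x_i-\bar x\|\le2\sqrt d$, so $P_i(\zeta)$ is subgaussian for uniform $\zeta$. The mean irregular fraction is thus at most $C\exp(-c\log^{4/3}\Omega)+o_d(1)$. By Markov's inequality, the irregular fraction is at most $\Omega^{-20}$ on a set $\mathcal S$ of $\zeta$ of measure at least $1/2$. We now condition on the signal tokens.

**Step 2: a second moment.** Define $s_L<\Omega$ by $\bar\Phi(s_L)=1/L$, and put $\mu'=\mu-\varepsilon/2$ and $p=\bar\Phi(\mu')$. The score of a token is its inner product with $u_\zeta$. Call a sample *favorable* for $\zeta$ in the following cases:

- it is positive, and no noise token has score above $s_L$;
- it is negative, exactly one token has score above $s_L$, and that token has inner product below $-\mu'$ with $v_\zeta$.

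The respective probabilities are $(1-1/L)^{L-1}$ and $p(1-1/L)^{L-1}$. For large $L$, $p\ge\exp(-\mu^2/2+\varepsilon\mu/4)$. The probability $\beta$ that all samples are favorable therefore obeys
$$\beta\ge\exp\big(-d\log\Omega+c\,d\sqrt{\log\Omega}\big).$$

Call $\zeta,\zeta'$ *close* if $\langle\zeta,\zeta'\rangle>1-\tau$, where $\tau=\Omega^{-2}\log^4\Omega$. By the spherical cap bound, two independent uniform points of $\mathcal S$ are close with probability at most
$$2(2\tau)^{(d-3)/2}\le\exp(-d\log\Omega+Cd\log\log\Omega)\le\beta .$$

For any other pair, $\varrho=\langle u_\zeta,u_{\zeta'}\rangle$ lies in $[0,1-c\delta^2\tau]$. Let $\eta/L$ be the probability that one token exceeds $s_L$ in both scores. Gaussian hypercontractivity gives $\eta/L\le L^{-2/(1+\varrho)}$. Hence $\eta\le\exp(-c\log^2\Omega)$.

A positive sample is favorable for both points with probability $(1-2/L+\eta/L)^{L-1}$. For a negative sample, distinguishing whether the two selected tokens coincide gives the bound
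$$\eta+L(L-1)(p/L)^2(1-2/L+\eta/L)^{L-2}.$$
Since $p\ge\Omega^{-1/\alpha_-}$, each joint probability is at most $1+\Omega^{-50}$ times the product of its marginals.

Let $W$ be the fraction of $\mathcal S$ on which all samples are favorable. We have shown that
$$\mathbb EW=\beta,\qquad \mathbb EW^2\le\beta^2+\beta^2e^{n\Omega^{-50}}.$$
Therefore $\mathbb P(W>0)\ge\frac12e^{-n\Omega^{-50}}$.

**Step 3: concentration.** Let $N_*$ be the minimum over $\mathcal S$ of the number of unfavorable samples. Replacing one $Z_i$ changes $N_*$ by at most one. McDiarmid's inequality bounds each tail at distance $x$ from the mean by $e^{-2x^2/n}$. Comparison with the lower bound on $\mathbb P(N_*=0)$ gives $\mathbb EN_*\le n\Omega^{-25}+\sqrt n$. Thus, w.h.p., some $\zeta\in\mathcal S$ has at most $n\Omega^{-20}$ unfavorable samples.

**Step 4: the risk.** Let $(t,b_0)$ attain $J(\Delta_0)$, where $\Delta_0=S_0+\mu'$. Take $w=tv_\zeta$, $b=b_0+t\mu'$ and $q=\rho u_\zeta$, and let $\rho\to\infty$.

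Each favorable negative sample has limiting loss at most $\ell(-b_0)$. By (9), each regular favorable positive sample selects its signal token. Its limiting loss is $\ell(t\Delta_0+b_0+tP_i(v_\zeta))$.

Expand this loss to second order. The $P_i(v_\zeta)$ sum to zero over all positives, so (7) and Cauchy–Schwarz bound the total linear term by $O(\Omega^{-10})$. Since $\ell''\le\ell$, $|\ell'|\le\ell$ and $tP_i(v_\zeta)=o(1)$, the quadratic term is $O(J(\Delta_0)t^2)=o(\Omega^{-3})$.

The remaining samples form a fraction at most $2\Omega^{-20}$. Each has loss at most $1+|b|+t|o_i|$. By Proposition 1(a), (7) and Cauchy–Schwarz, they contribute $O(\Omega^{-9})$. Monotonicity of $J$ completes the proof. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

### D.1 Proof of Theorem 1

All statements below hold w.h.p. By Lemma 3, a trained head has risk $O(\Omega^{-2}\log^2\Omega)$, so $w\ne0$. Its risk is at least $J(\Delta)$, and the optimization tolerance is $O(\Omega^{-3})$. Use (8), and let $\kappa\downarrow\kappa_2$ and $\varepsilon\downarrow0$ in Lemma 3. This yields
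$$\Delta\ge\Gamma+\mu-\frac{\kappa_2}{\sqrt{r-1}}-o(1).\tag{10}$$
Write
$$\rho=\|q\|,\qquad S=\langle v,\bar x\rangle,\qquad B=\langle v,\Pi q\rangle,\qquad \bar f=\operatorname{avg}_-f_q(Z_i).$$

**Step 1: the training signal tokens are selected.** For a positive sample,
$$o_i=p_i\langle v,x_i\rangle+(1-p_i)\langle v,f_q(Z_i)\rangle,\qquad p_i=\frac1{1+e^{\Lambda_i(q)-\langle q,x_i\rangle}} .\tag{11}$$
Let $\bar p=\operatorname{avg}_+p_i$. Proposition 1(c) and (7) give
$$\Delta=\bar p\,(S-B)+O(\Omega^{1/4}).\tag{12}$$
Since $|S-B|=O(\Omega)$, (10) implies $\bar p\ge c$ and
$$S-B\ge\Gamma-O(\Omega^{1/4}).\tag{13}$$

A fixed positive fraction of the positive samples therefore satisfies $\langle q,x_i\rangle\ge\Lambda_i(q)-C$. Markov's inequality, (7) and Proposition 1(b) then give
$$\langle q,\bar x\rangle-F(q)\ge-C\rho-C\log\Omega .$$
As $F\ge\Omega^2/2$ and $\|\bar x\|=O(\Omega)$, this forces $\rho\ge c\Omega$. It follows that $\kappa(q)\ge-C$.

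By (2), $S-B\le\|\bar x-\Pi q\|\le\Gamma+C$. Returning to (12), we obtain $\bar p=1-o(1)$. Equations (2) and (13) also give $\kappa(q)=O(\Omega^{1/4})$.

**Step 2: the query is large.** By (11) and (13),
$$o_i-\langle v,x_i\rangle\le\big(\langle v,f_q(Z_i)\rangle-B-\Gamma/4\big)_++\big(-P_i(v)-\Gamma/4\big)_+ .$$
The right side averages to $o(1)$, by Proposition 1(c) and (7). Thus
$$\operatorname{avg}_+o_i\le S+o(1),\qquad \Delta\le\langle v,\bar x-\bar f\rangle+o(1).\tag{14}$$

If $\rho\le\Omega-\Omega^{2/5}$, Proposition 1(d) would give $\Delta\le S-B+o(1)\le\Gamma+C$. This contradicts (10), because $\mu\to\infty$. Hence $\rho>\Omega-\Omega^{2/5}$, and
$$\frac{F(q)}\rho=\Omega+\frac{(\Omega-\rho)_+^2}{2\rho}=\Omega+o(1),\qquad \langle u,\bar x\rangle=\Omega+\kappa(q)+o(1).\tag{15}$$

**Step 3: upper bound on the slack.** Decompose $v$ along $u$ and a unit vector orthogonal to $u$. Apply Proposition 1(e) to the orthogonal part of $\bar f$, and Cauchy–Schwarz to the other terms of (14). We get
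$$\Delta\le\Big(\langle u,\bar x-\bar f\rangle^2+\|\bar x\|^2-\langle u,\bar x\rangle^2\Big)^{1/2}+\mu+o(1).$$
By (15) and Proposition 1(c), $\langle u,\bar x-\bar f\rangle=O(\Omega^{2/5})$. The expression under the root is therefore at most $\Gamma^2-2\Omega\kappa(q)+o(\Omega)$. Consequently
$$\Delta\le\Gamma+\mu-\frac{\kappa(q)}{\sqrt{r-1}}+o(1).$$
Together with (10), this proves the last two inequalities of (4).

**Step 4: lower bound on the slack.** Since $\bar p=1-o(1)$, all but an $o(1)$ fraction of the positives have $p_i\ge1/2$, that is, $\langle u,x_i\rangle\ge\Lambda_i(q)/\rho$. Proposition 1(b) then gives
$$P_i(u)\ge-\kappa(q)-o(1)$$
outside an $o(1)$ fraction. By (15), $\langle u,\hat x\rangle=m+o(1)$. Lemma 2(i) yields $\kappa(q)\ge\kappa_1-o(1)$.

**Step 5: alignments.** Equations (7) and (15) give $\langle u,\xi\rangle=m+o(1)$. By (13) and $\|\bar x-\Pi q\|\le\Gamma+C$, the vector $v$ is asymptotically parallel to $\bar x-\Pi q$. Hence
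$$\big\|v-(\theta\xi-\Omega u)/\Gamma\big\|=o(1).$$
The remaining assertions follow. ∎

### D.2 Proof of Theorem 2

Every misclassified training sample has loss at least $\log2$, so the training error is $o(1)$.

**The decision threshold.** The risk bound gives $\|w\|=O(\Omega^{-1}\log\Omega)$. By Jensen's inequality, it also gives
$$\|w\|\operatorname{avg}_+o_i+b\ge\log\Omega,\qquad \|w\|\operatorname{avg}_-o_i+b\le-\log\Omega .$$
Using (14) and Proposition 1(c), we conclude that
$$B+c\Omega\le-b/\|w\|\le S-c\Omega .\tag{16}$$

**The mean of a fresh signal token.** Given the training data and signal positions, $\xi$ has density proportional to $\exp(\theta n_+\langle\xi,\bar x\rangle)$ on the sphere. Its component orthogonal to $\hat x$ is therefore uniformly oriented. Also $\langle\xi,\bar x\rangle=\theta+o_d(1)$. For a unit vector $e$ determined by the data, it follows that
$$\theta\langle e,\xi\rangle=\frac{\theta^2}{\theta^2+\alpha_+^{-1}}\langle e,\bar x\rangle+o_d(1)=\langle e,\bar x\rangle+O(1/\Omega).\tag{17}$$

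**The test sample.** Fix the trained head and $\xi$. Below, $o_{\mathbb P}$ refers to the fresh sample as $L\to\infty$. The expectation versions of Proposition 1(b,c), together with (15), give
$$\Lambda(q)/\rho=\Omega+o_{\mathbb P}(1),\qquad \langle v,f_q(Z)\rangle=B+o_{\mathbb P}(\Omega).$$
By (16), a negative sample is correctly classified with probability $1-o(1)$.

For the signal token $x$ of a positive sample, (15) and (17) give
$$\langle u,x\rangle=\Omega+\kappa(q)+h+o(1),\qquad \langle v,x\rangle=S+o_{\mathbb P}(\Omega),$$
where $h\sim\mathcal N(0,1)$. Since $\rho\to\infty$, its attention weight in (11) is $\mathbf 1\{h>-\kappa(q)\}+o_{\mathbb P}(1)$. By (16), the sample is missed with probability $\Phi(-\kappa(q))+o(1)$. Therefore
$$\mathcal E_{\sf test}=\pi\Phi(-\kappa(q))+o(1),$$
and (4) gives the two bounds.

If $\alpha_+\Phi(a_1)\le1$, then $a_1\le a_2$ and $\kappa_1=\kappa_2$. If $\alpha_+\le1-1/r$, both are zero. In all cases $\kappa_2$ is finite. ∎

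### D.3 Proof of Corollary 1

Theorem 1 gives $B=o(\Omega)$ and $\theta\langle v,\xi\rangle=\Gamma+o(\Omega)$.

For $q'=q+\varepsilon\|q\|v$, the normalized score of a fresh signal token is
$$\frac{\Omega+\varepsilon\Gamma}{\sqrt{1+\varepsilon^2}}+o_{\mathbb P}(\Omega),$$
while $\Lambda(q')/\|q'\|=\Omega+o_{\mathbb P}(\Omega)$. For small $\varepsilon>0$, the signal token receives weight $1-o_{\mathbb P}(1)$. The normalized output on noise is at most $\varepsilon\Omega+o_{\mathbb P}(\Omega)$. If $\varepsilon$ is also smaller than the constant in (16), both classes are correctly classified with probability $1-o(1)$.

At test length $\lfloor L^\gamma\rfloor$, apply the expectation versions of Proposition 1(b,c) with $\Omega$ replaced by $\sqrt\gamma\,\Omega+o(1)$. The normalized output on noise remains $o_{\mathbb P}(\Omega)$, since $\langle u,v\rangle=o(1)$. The signal score remains $\Omega+o_{\mathbb P}(\Omega)$.

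The competing quantity $\Lambda(q)/\rho$ is at least $\sqrt\gamma\,\Omega-o_{\mathbb P}(1)$, with asymptotic equality if $\gamma<1$. The signal weight therefore tends to $1$ if $\gamma<1$ and to $0$ if $\gamma>1$. The claim follows from (16). ∎
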